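# Optimal one-point iterations for operators with bounded second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The methods of Chebyshev and Halley are known to converge when only the second derivative of the operator is bounded, provided that the Kantorovich parameter is small. We ask which other iterations have this property, and which of them is best. We answer for affine invariant one-point methods, which may use derivatives of every order at the current point. In each dimension $d\ge2$, no such method of order greater than three has a convergence theorem of this kind. If derivatives up to order $m\ge2$ are bounded and $d\ge m+1$, the highest possible order is exactly $m+1$. When all finite-dimensional normed spaces are admitted, Chebyshev's method is optimal among the third-order methods of this type: it has the largest range of convergence and, in that range, the smallest worst-case error at every step. We find the optimal method in the same sense for every prescribed order on quadratic equations, and for every prescribed reduction of Newton's asymptotic error constant.

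*Keywords:* Nonlinear equations in Banach spaces; One-point iteration; Affine invariance; Recurrence relations; Order barrier

*AMS classification:* 65J15; 65H10; 47J25

## 1. Introduction

Kantorovich's theorem [13] guarantees that Newton's method converges to a solution of $F(x)=0$ on the basis of three numbers. These are a bound $k$ for $F''$, a bound $B$ for $F'(x_0)^{-1}$, and a bound $\eta$ for the first step. The condition is $a=kB\eta\le1/2$. Third-order methods are usually studied under a further Lipschitz or majorant condition on $F''$ [1, 9, 14]. Gutiérrez and Hernández [10, 11] showed that this is unnecessary for the family

$$x_{n+1}=x_n-\Big(I+\tfrac12L_F(x_n)[I-\alpha L_F(x_n)]^{-1}\Big)F'(x_n)^{-1}F(x_n),\tag{1}$$

where $L_F=(F')^{-1}F''(F')^{-1}F$. Their condition is $a\le0.32664\ldots$ for Chebyshev's method ($\alpha=0$), and it becomes more restrictive as $\alpha$ grows. So one order of convergence is gained with no new hypothesis, at the price of a smaller range of $a$. Can further orders be gained in this way? What is the lowest price, and which method pays it?

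Two lines of earlier work come close to these questions. The first modifies a particular method to relax its hypotheses. Ezquerro [5] studies second-order modifications of Chebyshev's method when $F'$ is Lipschitz. Ezquerro and Hernández [6] recover Newton's region of accessibility by combining the two methods. These are sufficient conditions, and they do not say what other methods could achieve.

The second line limits the order in terms of the information *evaluated*. Traub [16] showed that a one-point iteration of order $p$ needs $p-1$ derivatives; for multipoint iterations see Colbrook's proof of the Kung–Traub conjecture [2]. Our question concerns instead the derivatives that are *bounded*, and the method may evaluate all of them.

We consider one-point methods that are affine invariant, that is, independent of the coordinates used for unknowns and equations. We prove the following.

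* With bounds on $F'',\dots,F^{(m)}$ only, the highest order that admits a semilocal convergence theorem is $m+1$. This holds in every dimension $d\ge m+1$, and also in the plane when $m=2$ (Theorem 4.5). So the third order of [11] cannot be improved for systems.
* Among these methods with order $p\ge3$ on quadratic equations, an explicit one is optimal over all finite-dimensional normed spaces (Main Theorem 4.4). It has the largest threshold $K_p$ for $a$, and for $a\le K_p$ it has the smallest worst-case error at every step. For $p=3$ it is Chebyshev's method. We have $0.433\le K_3<0.434$, $0.39\le K_4<0.40$, and $K_p\ge0.35$ for every $p$.
* The same theorem gives the optimal method among those whose asymptotic error constant is at most $1-\theta$ times Newton's. Its threshold is below $1/2$ for every $\theta>0$.

The convergence statements hold in all Banach spaces. To our knowledge, the best published condition for Chebyshev's method under these hypotheses alone is that of [10, 11].

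Some of our tools have precedents. Recurrence relations were used in [1, 11]. Affine invariance entered this theory with Deuflhard and Heindl [3]. That it restricts the form of a method, and can be exploited through triangular polynomial systems, is familiar from numerical integration [15]. Prescribing the derivatives at the points that a method visits is a standard device in complexity theory; see Jang and Ryu [12].

## 2. Recurrence relations

Let $X,Y$ be real Banach spaces. Let $F$, with values in $Y$, be twice Fréchet differentiable on the ball $\|x-x_0\|<1/(kB)$ of $X$. We assume that

(i) $\|F''(x)\|\le k$ on this ball,

(ii) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le B$,

(iii) $\|\Gamma_0F(x_0)\|\le\eta$,

and that $0<a=kB\eta<1/2$. Replacing $F$ by $x\mapsto kB\,\Gamma_0F(x_0+x/(kB))$, we may suppose that

$$x_0=0,\qquad F'(0)=I,\qquad \|F(0)\|\le a,\qquad \|F''(x)\|\le1\ \text{ for }\|x\|<1.\tag{2}$$

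Then $\|F'(x)^{-1}\|\le1/(1-\|x\|)$. Put $\delta=\sqrt{1-2a}$, $t^*=1-\delta$ and

$$\tau_0=0,\qquad\pi_0=a,\qquad \tau_{n+1}=\tau_n+\pi_n,\qquad \pi_{n+1}=\frac{\pi_n^2}{2(1-\tau_{n+1})}.$$

The $\tau_n$ are Newton's iterates for $t^2/2-t+a$. They increase to $t^*$, and the $\pi_n$ decrease.

We use Kantorovich's theorem in the following form [8, 13]. Under (2), $F$ has exactly one zero $x^*$ in the open unit ball. Newton's iterates $\xi_n$, with $\xi_0=0$, converge to it and satisfy $\|\xi_{n+1}-\xi_n\|\le\pi_n$. In particular, $\|\xi_n\|\le\tau_n$ and $\|x^*-\xi_n\|\le t^*-\tau_n$.

At a point $x$, let $v=-F'(x)^{-1}F(x)$ be the Newton step and define

$$\Delta_1=v,\qquad \Delta_j=-\tfrac12F'(x)^{-1}\sum_{i=1}^{j-1}F''(x)(\Delta_i,\Delta_{j-i}).$$

Likewise, let $\gamma_1=1$ and $\gamma_j=\frac12\sum_{i=1}^{j-1}\gamma_i\gamma_{j-i}$, so that $\sum\gamma_jc^j=1-\sqrt{1-2c}$. We treat two kinds of iteration $\Psi$ together, each with a polynomial $W(c)=\sum_{j=2}^qw_jc^j$.

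**Case A.** For an integer $p\ge3$, let
$$\Psi_F(x)=x+\Delta_1+\dots+\Delta_{p-1},\qquad q=p-1,\qquad w_j=\gamma_j.$$

**Case B.** For $0<\theta\le1$, let
$$\Psi_F(x)=x+\Delta_1+\theta\Delta_2,\qquad q=2,\qquad w_2=\theta/2.$$

Both $p=3$ and $\theta=1$ give Chebyshev's method. If $F$ is quadratic and $x$ is near a simple zero, then $x+\sum_j\Delta_j$ is the classical series for that zero. Hence the method of Case A has order $p$ on quadratic equations.

Starting from $\zeta_0=0$, and as long as $\sigma_n>0$, define

$$\sigma_n=1-\tau_n-\zeta_n,\qquad \lambda_n=\frac{\pi_n\zeta_n+\zeta_n^2/2}{\sigma_n},\qquad \nu_n=\pi_n+\zeta_n+\lambda_n,$$

$$\zeta_{n+1}=\lambda_n+\sigma_nW(\nu_n/\sigma_n),\qquad \varepsilon_n=t^*-\tau_n+\zeta_n.\tag{3}$$

Let $x_{n+1}=\Psi_F(x_n)$, and let $v_n$ be the Newton step at $x_n$. We compare $x_n$ with $\xi_n$. If $\sigma_0,\dots,\sigma_n>0$, we claim that

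(I) $\|x_n-\xi_n\|\le\zeta_n$,

(II) $\|F'(x_n)^{-1}\|\le1/\sigma_n$,

(III) $\|x_n+v_n-\xi_{n+1}\|\le\lambda_n$,

(IV) $\|v_n\|\le\nu_n$.

Statement (I) is clear for $n=0$. Assume it for $n$. Then $\|x_n\|\le1-\sigma_n$, which gives (II).

The map $x\mapsto F(x)+F'(x)(\xi_{n+1}-x)$ vanishes at $\xi_n$, and its derivative is $h\mapsto F''(x)(h,\xi_{n+1}-x)$. The mean value inequality on the segment from $\xi_n$ to $x_n$ gives

$$\|F'(x_n)(\xi_{n+1}-x_n-v_n)\|\le\int_0^1\zeta_n(\pi_n+t\zeta_n)\,dt=\sigma_n\lambda_n .$$

This proves (III), and (IV) follows from the triangle inequality. Induction on $j$ gives $\|\Delta_j\|\le\gamma_j\nu_n^j\sigma_n^{1-j}$ at $x_n$. Therefore $\|x_{n+1}-x_n-v_n\|\le\sigma_nW(\nu_n/\sigma_n)$, and (I) holds for $n+1$. In particular,

$$\|x_n-x^*\|\le\varepsilon_n.\tag{4}$$

## 3. Convergence study

We now regard the sequences (3) as functions of $a\in(0,1/2]$. Write $\zeta_{n+1}=Z(1-\tau_n,\pi_n,\zeta_n)$. On the region $0\le\zeta<s$, $\pi\ge0$, the function $Z(s,\pi,\zeta)$ is nonincreasing in $s$ and nondecreasing in $\pi$ and $\zeta$. This gives a finite test. If $\sigma_0,\dots,\sigma_{n-1}>0$ and there are numbers $\bar s,\bar\pi,\bar\zeta$ with

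$$\zeta_n\le\bar\zeta<\bar s\le\delta,\qquad\pi_n\le\bar\pi,\qquad Z(\bar s,\bar\pi,\bar\zeta)\le\bar\zeta,\tag{5}$$

then $\zeta_j\le\bar\zeta$ and $\sigma_j>0$ for all $j\ge n$.

**Lemma 3.1.** *Suppose that $\sigma_0,\dots,\sigma_{n-1}$ are positive at $a$, and let $0<\mu\le1$. Then they are positive at $\mu a$, and*

$$\pi_n(\mu a)\le\mu^{2^n}\pi_n(a),\qquad\zeta_n(\mu a)\le\mu^{2^n}\zeta_n(a),\qquad\varepsilon_n(\mu a)\le\mu^{2^n}\varepsilon_n(a).$$

*Moreover, $\zeta_n$, $\sigma_n$ and $\varepsilon_n$ are continuous on $(0,a]$.*

**Proof.** We use induction on $n$. The first two inequalities up to index $n$ show that no denominator decreases when $a$ is replaced by $\mu a$. Every numerator in $\pi_{n+1}$ and $\zeta_{n+1}$ has nonnegative coefficients and only terms of degree at least two in $(\pi_n,\zeta_n)$. This gives the first two inequalities for $n+1$. The third follows from $t^*-\tau_n=\sum_{j\ge n}\pi_j$. Continuity is clear from (3). □

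**Lemma 3.2.** *The set of $a\in(0,1/2]$ for which all $\sigma_n$ are positive is an interval $(0,K]$ with $0<K<1/2$. If $K<a\le1/2$, there are $a'<a$ and $N\ge1$ such that $\sigma_0,\dots,\sigma_{N-1}>0$ and $\sigma_N=0$ at $a'$.*

**Proof.** Since $Z(\delta,a,a)=O(a^2)$, test (5) holds with $n=0$ for small $a$. By Lemma 3.1 the set is an interval. Let $K$ be its supremum.

Suppose that $K$ is not in the set, and let $N$ be the first index with $\sigma_N(K)\le0$. By continuity, $\sigma_N(K)=0$, so $\zeta_N(K)=1-\tau_N(K)>0$. Then $\lambda_N(a)\to\infty$ as $a\uparrow K$. This contradicts $\lambda_N\le\zeta_{N+1}<1$.

Suppose next that $K=1/2$. At this value, $1-\tau_n=2\pi_n=2^{-n}$. The numbers $\kappa_n=2^n\zeta_n$ then satisfy

$$\kappa_n<1,\qquad \kappa_1=2W(1/2)>0,\qquad\kappa_{n+1}\ge2^{n+1}\lambda_n=\kappa_n\frac{1+\kappa_n}{1-\kappa_n}.$$

The last two relations force geometric growth, which contradicts the first.

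Finally, take $K<a''<a$, and let $N$ be the first index with $\sigma_N(a'')\le0$. The function $\sigma_N$ is continuous on $(0,a'']$ and positive near $0$. So it has a zero $a'$. □

In Case A we write $K_p$ for $K$. We also need a standard fact on inexact Newton steps, of the kind proved in [7].

**Lemma 3.3.** *Assume (2), with $0<\omega<1/3$ and $a\le(1-3\omega)^2/2$. As long as a sequence starting at $0$ satisfies $\|x_{n+1}-x_n-v_n\|\le\omega\|v_n\|$, its terms satisfy $\|x_n\|<1-3\omega$ and $\|F(x_n)\|\le a$. If this holds for all $n$, then $x_n\to x^*$.*

**Proof.** Let $f(t)=a-(1-3\omega)t+t^2/2$, with first zero $\bar t\le1-3\omega$. Suppose that $\|x_n\|\le t<\bar t$ and $\|F(x_n)\|\le f(t)$. The step has length at most $b=(1+\omega)f(t)/(1-t)$. Since $b\le-f(t)/f'(t)$, we have $t+b<\bar t$. Using $\|F'(x_n)\|\le2$ and $f(t)\le b$, we get

$$\|F(x_{n+1})\|\le2\omega b+\tfrac12b^2\le-\omega f(t)+3\omega b+\tfrac12b^2=f(t+b).$$

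So the hypothesis is reproduced with $t+b$ in place of $t$. The step lengths are summable, and $F(x_n)\to0$. □

## 4. Optimality study

A *one-point method* $\Phi$ is a rule, in each finite-dimensional real vector space $X$, that assigns a point $\Phi_F(x)\in X$ to a point $x$ and a $C^\infty$ map $F$ from a neighbourhood of $x$ into $X$. The value may be undefined, and it is undefined if $F'(x)$ is singular. Its existence and its value depend only on $x,F(x),F'(x),F''(x),\dots$.

The method is *affine invariant* if

$$\Phi_{T\circ F\circ S}(x)=S^{-1}\Phi_F(Sx)$$

for all linear bijections $T$ and affine bijections $S$ of $X$, one side being defined whenever the other is. We assume no continuity and no relation between different dimensions. The methods (1) and $\Psi$ are of this type.

We say that $\Phi$ has *order greater than $r$ on $F$* if, near each simple zero $x^*$, it is defined and $\Phi_F(x)-x^*=o(\|x-x^*\|^r)$. By a quadratic map we mean a polynomial map of degree at most two. Each of our two cases has a class $\mathcal M$ of affine invariant one-point methods.

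**Case A.** $\mathcal M=\mathcal A_p$ consists of those of order greater than $p-1$ on every quadratic map. It contains all those of order $p$.

**Case B.** $\mathcal M=\mathcal B_\theta$ consists of those that are defined near each simple zero $x^*$ of each quadratic map $F$ and satisfy, in every norm,

$$\limsup_{x\to x^*}\frac{\|\Phi_F(x)-x^*\|}{\|x-x^*\|^2}\le\frac{1-\theta}2\,\|F'(x^*)^{-1}F''(x^*)\|.\tag{6}$$

Newton's method satisfies (6) with $\theta=0$. In both cases $\Psi\in\mathcal M$. In Case B this holds because $\Psi$ is the average of Newton's and Chebyshev's methods with weights $1-\theta$ and $\theta$.

The conditions defining $\mathcal M$ concern only points close to a solution. The next lemma shows that, on certain equations, they also determine the step far from the solution.

**Lemma 4.1.** *Let $g_1,\dots,g_q\in X$, and let $\phi_1,\dots,\phi_q$ be linear functionals with $\phi_i(g_j)=\delta_{ij}$. For $\nu>0$ and $\beta\ge0$, put*

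$$h*h'=\beta\sum_{i+j\le q}\phi_i(h)\phi_j(h')g_{i+j},\qquad Q_\beta(h)=h-\nu g_1-\tfrac12h*h .$$

*If $\Phi\in\mathcal M$, there is $\mu\in(0,1]$, with $\mu=1$ in Case A, such that*

$$\Phi_{Q_{\mu\beta}}(0)=\nu g_1+\sum_{j=2}^qw_j\nu^j\beta^{j-1}g_j.$$

**Proof.** The product $*$ is commutative, associative and nilpotent. By the recursion for $\gamma_j$, the point $z=\sum_{j=1}^q\gamma_j\nu^j\beta^{j-1}g_j$ is a zero of $Q_\beta$. The linear map $Uh=h-z*h$ is invertible. With $R(h)=h-\frac12h*h$, associativity gives $Q_\beta(z+Uh)=U^2R(h)$. By invariance,

$$\Phi_{Q_\beta}(0)=z+U\Phi_R(h_0),\qquad h_0=-U^{-1}z.\tag{7}$$

For $t>0$, let $D_t$ multiply each $g_j$ by $t^j$, and multiply the common kernel of the $\phi_j$ by $t$. Then $D_t(h*h')=D_th*D_th'$, so $R=D_t^{-1}\circ R\circ D_t$. Hence

$$\Phi_R(h_0)=D_t^{-1}\Phi_R(D_th_0).\tag{8}$$

The right side is defined for small $t$, so the left side is defined too.

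In Case A, $\|D_th_0\|=O(t)$ and $\|D_t^{-1}\|=O(t^{-q})$, while $\Phi$ has order greater than $q$ on $R$. Letting $t\to0$ in (8) gives $\Phi_R(h_0)=0$. The claim follows from (7).

In Case B, choose a norm with $\|g_1\|=\|g_2\|=\|\phi_1\|=1$, so that $\|R''\|=\beta$. Here $D_th_0=-t\nu g_1+O(t^2)$. By (6) and (8),

$$\|D_t\Phi_R(h_0)\|\le\big(\tfrac12(1-\theta)\beta\nu^2+o(1)\big)t^2 .$$

Thus $\Phi_R(h_0)=cg_2$ with $|c|\le\frac12(1-\theta)\beta\nu^2$. Since $Ug_2=g_2$, formula (7) gives

$$\Phi_{Q_\beta}(0)=\nu g_1+\tfrac12\theta'\beta\nu^2g_2\quad\text{for some }\theta'\ge\theta.$$

Take $\mu=\theta/\theta'$. The linear map that multiplies $g_2$ by $\mu$ and fixes $\ker\phi_2$ conjugates $Q_\beta$ to $Q_{\mu\beta}$. Invariance now gives the claim. □

The hypotheses (i)–(iii) allow us to insert such equations at finitely many points.

**Lemma 4.2.** *Let $X$ be a finite-dimensional normed space, and let $P:X\to X$ be $C^\infty$ with $\|P''\|\le k$. Let $x_i$ be finitely many distinct points, and let $Q_i$ be $C^\infty$ maps with*

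$$Q_i(x_i)=P(x_i),\qquad Q_i'(x_i)=P'(x_i),\qquad\|Q_i''(x_i)\|\le k.$$

*For every $\epsilon>0$ there is a $C^\infty$ map $F$ with $\|F''\|\le k+\epsilon$ that equals $Q_i$ near $x_i$ and equals $P$ outside arbitrarily small neighbourhoods of the $x_i$.*

**Proof.** It is enough to treat one point, which we take to be $0$. Let $|\cdot|$ be a Euclidean norm. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\rho>0$, put $\chi(x)=\psi(\log|x|/\log\rho)$ and $\chi(0)=1$.

Then $\chi=1$ for $|x|\le\rho^2$ and $\chi=0$ for $|x|\ge\rho$. Also $\|\chi^{(j)}(x)\|\le C|x|^{-j}/|\log\rho|$ for $j=1,2$. Put $F=P+\chi(Q-P)$. Since $Q-P=O(|x|^2)$ and $Q'-P'=O(|x|)$,

$$F''=(1-\chi)P''+\chi Q''+O(1/|\log\rho|)$$

uniformly for $|x|\le\rho$. Let $\rho\to0$. □

We now build an equation on which an arbitrary method of $\mathcal M$ attains the bounds of Section 2. The products of the vectors $e_n$ below follow the Horton–Strahler rule, whose connection with Newton's iterates is known from [4].

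**Lemma 4.3.** *Let $\Phi\in\mathcal M$, $0<a<1/2$ and $N\ge1$, and suppose that $\sigma_0,\dots,\sigma_{N-1}>0$. For every $\epsilon>0$ there is a $C^\infty$ map $F$ on a finite-dimensional space $\ell^1$ with $F'(0)=I$, $\|F(0)\|=a$ and $\|F''\|\le1+\epsilon$ everywhere, which has the following properties.*

1. *The iterates $x_0=0,x_1,\dots,x_N$ of $\Phi$ are defined.*
2. *$F$ has a zero $x^*$ with $\|x^*\|\le t^*$ and $\|x_N-x^*\|\ge\varepsilon_N$.*
3. *If $\sigma_N=0$, then $F'(x_N)$ is singular and $F(x_N)\ne0$.*

**Proof.** Let $X$ have the basis $e_n,f_{n,1},\dots,f_{n,q}$, for $0\le n\le N+1$, with the $\ell^1$ norm. We call $n$ the level of these vectors. Define a commutative bilinear product as follows.

* The product of two basis vectors of different levels is the one of higher level.
* At a level $n\le N$,
$$e_n^2=e_{n+1},\qquad e_nf_{n,j}=f_{n+1,1},\qquad f_{n,i}f_{n,j}=-f_{n+1,1}.$$
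* At level $N+1$, $e_{N+1}^2=e_{N+1}$ and the other products are zero.

Then $\|xy\|\le\|x\|\|y\|$. Put $P(x)=x-ae_0-\frac12x^2$, so that $P'(x)h=h-xh$ and $\|P''\|\le1$.

Let $\xi_n=\sum_{i<n}\pi_ie_i$. Since $\xi_ne_n=\tau_ne_n$, induction gives

$$P(\xi_{n+1})=-\tfrac12\pi_n^2e_{n+1}=-(1-\tau_{n+1})\pi_{n+1}e_{n+1}\qquad(n\le N).$$

We construct points $x_n=\xi_n+u_n$, where $u_n$ is a combination of $f_{n,1},\dots,f_{n,q}$ with nonnegative coefficients of sum $\zeta_n$. We begin with $u_0=0$. For such a point, $\|x_n\|=1-\sigma_n$ and

$$P'(x_n)f_{n+1,j}=\sigma_nf_{n+1,j}\qquad(1\le j\le q).\tag{9}$$

Let $n<N$. Then $P'(x_n)$ is invertible, and Taylor's formula gives

$$P(x_n)+P'(x_n)(\xi_{n+1}-x_n)=P(\xi_{n+1})+\tfrac12(\pi_ne_n-u_n)^2=-\sigma_n\lambda_nf_{n+1,1}.$$

By (9), the Newton step at $x_n$ is

$$v_n=\pi_ne_n-u_n+\lambda_nf_{n+1,1},\qquad\|v_n\|=\nu_n.$$

Take $g_1=v_n/\nu_n$, and $g_j=f_{n+1,j}$ for $2\le j\le q$. Let $\phi_1$ be $1$ on $e_n$ and $f_{n+1,1}$, $-1$ on every $f_{n,j}$, and $0$ on the other basis vectors. For $j\ge2$, let $\phi_j$ be the coordinate functional of $g_j$. Then $\phi_i(g_j)=\delta_{ij}$ and $\sum_j|\phi_j(h)|\le\|h\|$.

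Apply Lemma 4.1 with $\nu=\nu_n$ and $\beta=1/\sigma_n$, and set

$$G_n(x)=P'(x_n)\,Q_{\mu\beta}(x-x_n).$$

This map has the same value and derivative as $P$ at $x_n$. By (9),

$$G_n''(h,h')=-\mu\sum_{i+j\le q}\phi_i(h)\phi_j(h')g_{i+j},$$

so $\|G_n''\|\le1$. Lemma 4.1 and invariance give

$$x_{n+1}:=\Phi_{G_n}(x_n)=\xi_{n+1}+\lambda_nf_{n+1,1}+\sum_{j=2}^qw_j\nu_n^j\sigma_n^{1-j}f_{n+1,j}.$$

By (3), this point has the required form.

The span $E$ of the $e_n$ is closed under the product. Kantorovich's theorem, applied in $E$, gives a zero $x^*\in E$ of $P$ with $\|x^*\|\le t^*$. The sum of the coordinates is multiplicative on $E$. Its value at $x^*$ therefore solves $t=a+t^2/2$, and so equals $t^*$. Consequently,

$$\|x_n-x^*\|=\|\xi_n-x^*\|+\zeta_n\ge\varepsilon_n>0.$$

The points $x_0,\dots,x_N$ are distinct, because the $\xi_n$ are. Lemma 4.2 gives a map $F$ that equals $G_n$ near $x_n$ for $n<N$, and equals $P$ near $x_N$ and $x^*$. This proves 1 and 2.

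If $\sigma_N=0$, then $F'(x_N)$ is singular by (9). Also $\|x_N\|=1$, so $\|F(x_N)\|\ge1-a-\frac12>0$. □

Let $\mathcal S(a)$ be the class of $C^\infty$ maps $F:X\to X$, on finite-dimensional normed spaces, with $F'(0)=I$, $\|F(0)\|\le a$ and $\|F''\|\le1$ on all of $X$.

**Main Theorem 4.4.** *In Case A or Case B, let $K\in(0,1/2)$ be the number of Lemma 3.2.*

*(a) Assume (i)–(iii) in arbitrary real Banach spaces, with $a\le K$. Then the iterates of $\Psi$ are defined and*

$$kB\,\|x_n-x^*\|\le\varepsilon_n(a)\le2(a/K)^{2^n}.$$

*In particular, they converge to $x^*$ if $a<K$.*

*(b) Let $\Phi\in\mathcal M$, $0<a\le K$, $N\ge1$ and $\epsilon>0$. There is $F\in\mathcal S(a)$ for which the iterates of $\Phi$ from $0$ satisfy $\|x_N-x^*\|\ge\varepsilon_N(a)-\epsilon$.*

*(c) Let $\Phi\in\mathcal M$ and $K<a\le1/2$. There is $F\in\mathcal S(a)$ for which the iterates of $\Phi$ from $0$ reach a point where $F'$ is singular and $F\ne0$.*

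*Thus $K$ is the largest convergence threshold of any method in $\mathcal M$. For $a\le K$, the least worst-case error over $\mathcal S(a)$ after $n$ steps is $\varepsilon_n(a)$. The method $\Psi$ attains both.*

**Proof.** Part (a) follows from (4) and Lemmas 3.1 and 3.2, because $\varepsilon_n(K)<2$.

For (b), choose $a'<a$ with $\varepsilon_N(a')\ge\varepsilon_N(a)-\epsilon$. For (c), take $a'$ and $N$ from Lemma 3.2. In both cases apply Lemma 4.3 at $a'$, with a tolerance $\epsilon'$ so small that $(1+\epsilon')a'\le a$ and $(1+\epsilon')t^*(a')<1$.

Now multiply the norm of $X$ by $1+\epsilon'$. The iterates do not change, distances are multiplied by $1+\epsilon'$, and $\|F''\|$ is divided by $1+\epsilon'$. Hence $F\in\mathcal S(a)$, and the zero given by Lemma 4.3 is its unique zero in the unit ball. The conclusions follow from properties 2 and 3. □

For $p\ge4$, the optimal method is guaranteed to have order $p$ only on quadratic equations. The case $m=2$ of the next theorem shows that this cannot be remedied.

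**Theorem 4.5.** *Let $m\ge2$, and consider the conditions*

$$F'(0)=I,\qquad\|F(0)\|\le\epsilon,\qquad\|F^{(j)}(x)\|\le\epsilon\quad\text{for all }x\text{ and }2\le j\le m.\tag{10}$$

*(a) Let $d\ge m+1$ or $d=m=2$. Let $\Phi$ be an affine invariant one-point method of order greater than $m+1$ on every polynomial map of $\mathbb R^d$ of degree at most $m+1$. For every $\epsilon>0$ there is a $C^\infty$ map $F$ of Euclidean $\mathbb R^d$ that satisfies (10) and whose first iterate $x_1=\Phi_F(0)$ has $F'(x_1)=0$ and $F(x_1)\ne0$.*

*(b) There is $\epsilon>0$, depending only on $m$, such that the Euler–Schröder method of order $m+1$ converges from $0$ to a zero under (10), in every Banach space.*

**Proof.** (a) Let $\chi$ be a smooth even function, equal to $1$ near $0$ and supported in $(-1,1)$. Put $\psi(h)=-\chi(\|h\|/L)\,h$. Its derivatives of order $j\ge2$ are $O(L^{1-j})$. Fix $L$ so that those of orders $2,\dots,m$ are at most $\epsilon/2$.

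*Suppose first that $d\ge m+1$.* The map

$$R(h)=h-\sum_{j=2}^{m+1}h_1^je_j$$

commutes with $D_t=\operatorname{diag}(t,t^2,\dots,t^{m+1},t,\dots,t)$. The argument following (8) gives $\Phi_R(h)=0$ for every $h$. For positive numbers $c_j$, put

$$Q(h)=h-\epsilon e_1-\sum_{j=2}^{m+1}c_jh_1^je_j,\qquad z=\epsilon e_1+\sum_{j=2}^{m+1}c_j\epsilon^je_j.$$

Then $Q(z+h)=h-\sum_{j=1}^{m+1}h_1^jb_j$, where all $b_j$ lie in the span of $e_2,\dots,e_{m+1}$. By triangularity, $b_2,\dots,b_{m+1}$ form a basis of this span.

Composing on the left with $y\mapsto y+y_1b_1$ removes the term $h_1b_1$. The resulting map is linearly conjugate to $R$. Therefore $\Phi_Q(0)=z$.

Choose $c_{m+1}$ with $c_{m+1}\epsilon^{m+1}>L$, so that $\|z\|>L$. Put

$$F(h)=h-\epsilon e_1-\chi(h_1/\rho)\sum_{j=2}^{m+1}c_jh_1^je_j+\psi(h-z).$$

The derivatives of order at most $m$ of $\chi(h_1/\rho)h_1^{m+1}$ are $O(\rho)$. We first choose $\rho<\epsilon$ small, and then $c_2,\dots,c_m$ small, so that (10) holds. Near $0$ we have $F=Q$, so $x_1=z$. Near $z$, the map $F$ is the nonzero constant $z-\epsilon e_1$.

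*Suppose now that $d=m=2$.* Let $P(s,t)=(s,\ t+st+s^3)$. At the point $x=(s,-3s^2-s^3)$, the Newton step is $v=(-s,3s^2)$. The line $x+\mathbb Rv$ passes through $(0,-s^3)$, and its distance from the zero $0$ is $s^3/\sqrt{1+9s^2}$.

Since $\Phi_P(x)=o(s^3)$, we can fix $s=r^2$, with $0<r\le\epsilon/2$, so that $\Phi_P(x)$ is not on this line. For $\Lambda>0$, let $S(h)=x+(h_1/r)v+(h_2/\Lambda)e_2$. A direct expansion gives

$$G(h):=(P'(x)S')^{-1}P(S(h))=h-re_1-\frac{rh_1h_2+\Lambda r^3h_1^3}{1+s}\,e_2 .$$

Thus $\|G''(0)\|\le r$ for every $\Lambda$. On the other hand, the second coordinate of $z=\Phi_G(0)=S^{-1}\Phi_P(x)$ is a fixed nonzero multiple of $\Lambda$. Choose $\Lambda$ so that this coordinate exceeds $L$ in absolute value.

Apply Lemma 4.2 to the map $h-re_1+\psi(h-z)$, inserting $G$ near $0$. The resulting $F$ satisfies (10). Its first iterate is $z$, and it equals the nonzero constant $z-re_1$ near $z$.

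(b) The Euler–Schröder method [16] evaluates at $0$ the Taylor polynomial of degree $m$ of the local inverse of $F$ about $F(x)$. It is affine invariant and has order $m+1$ on smooth maps. Its term of degree $j$ is homogeneous of degree $j$ in $v$, and is formed from the operators $F'(x)^{-1}F^{(i)}(x)$ with $2\le i\le j$.

Hence, if $\epsilon\le1$, $\|x\|\le1/2$ and $\|v\|\le1$, its step differs from $v$ by at most $C_m\|v\|^2$. Take $\epsilon\le\min\{1/8,\,1/(12C_m)\}$ and apply Lemma 3.3 with $\omega=1/6$. Inductively, $\|x_n\|<1/2$ and $\|v_n\|\le2\epsilon$, so every step satisfies the hypothesis of that lemma. □

The first example below evaluates the thresholds. The other two show the role of the dimension and of invariance.

**Example 1.** We have

$$0.433\le K_3<0.434,\qquad0.39\le K_4<0.40,\qquad K_p\ge0.35\ \text{ for all }p.$$

Tables 1 and 2 prove this. In the first row of each block, the bound for $\zeta_1$ comes from $\zeta_1=W(a)$. In later rows it comes from the value of $Z$ in the preceding row.

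Each block of Table 1 ends with test (5). Its last block uses $W(c)\le1-c-\sqrt{1-2c}$, valid for $c\le1/2$ and all $p$. Each block of Table 2 ends with $\zeta_{n+1}>1$, so some $\sigma_j$ is not positive.

*Table 1. Values of $a$ that are at most $K_p$*

| $p$ | $a$ | $n$ | $1-\tau_n\ge$ | $\pi_n\le$ | $\zeta_n\le$ | $Z<$ |
|---|---|---|---|---|---|---|
| 3 | 0.433 | 1 | 0.567 | 0.16534 | 0.09375 | 0.13785 |
| | | 2 | 0.40166 | 0.03403 | 0.13785 | 0.15033 |
| | | 3 | 0.36763 | 0.00158 | 0.15033 | 0.1498 |
| | | $\ge4$ | 0.366 | 0.00001 | 0.15 | 0.1467 |
| 4 | 0.39 | 1 | 0.61 | 0.125 | 0.106 | 0.148 |
| | | 2 | 0.485 | 0.017 | 0.148 | 0.141 |
| | | $\ge3$ | 0.469 | 0.001 | 0.141 | 0.101 |
| all | 0.35 | 1 | 0.65 | 0.095 | 0.103 | 0.121 |
| | | $\ge2$ | 0.547 | 0.009 | 0.121 | 0.07 |

*Table 2. Values of $a$ that exceed $K_p$*

| $p$ | $a$ | $n$ | $1-\tau_n\le$ | $\pi_n\ge$ | $\zeta_n\ge$ | $Z>$ |
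|---|---|---|---|---|---|---|
| 3 | 0.434 | 1 | 0.566 | 0.1663 | 0.0941 | 0.1397 |
| | | 2 | 0.3997 | 0.0346 | 0.1397 | 0.158 |
| | | 3 | 0.365 | 0 | 0.158 | 0.175 |
| | | 4 | 0.365 | 0 | 0.175 | 0.25 |
| | | 5 | 0.365 | 0 | 0.25 | 1 |
| 4 | 0.40 | 1 | 0.6 | 0.133 | 0.112 | 0.178 |
| | | 2 | 0.467 | 0.019 | 0.178 | 0.29 |
| | | 3 | 0.448 | 0 | 0.29 | 1 |

Every method (1) belongs to $\mathcal A_3$, so none has a larger threshold than Chebyshev's. The step of the super-Halley method ($\alpha=1$) is

$$v+\tfrac12L_Fv+\tfrac12L_F^2v+O(\|v\|^4)=\Delta_1+\Delta_2+\Delta_3+O(\|v\|^4).$$

This method therefore belongs to $\mathcal A_4$. Its threshold is less than $0.40$, and so strictly less than Chebyshev's.

**Example 2.** There is a single smooth equation in the Euclidean plane, with $kB\eta<1/2$, on which every method of $\mathcal A_3$ breaks down.

Identify the plane with $\mathbb C$ and let $P(z)=(z^2+1)/2$, so that $\|P''\|=1$ and $v(z)=-(z^2+1)/(2z)$. For a large integer $j$, put $z_4=\cot(\pi/2^j)$. Newton's method maps $\cot\vartheta$ to $\cot2\vartheta$. It therefore leads from $z_4$, through distinct real points, to $z_{j+3}=0$.

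Define $z_3,z_2,z_1,z_0$ backwards by

$$z_{n+1}=z_n+(1+i/5)v(z_n),$$

choosing the solution with $z_n\sim2z_{n+1}/(1-i/5)$ as $j\to\infty$. Since $(5+i)^4=476+480i$, the argument of $z_0$ tends to a number in $(\pi/4,\pi/2)$. Hence, for large $j$, the data at $z_0$ satisfy

$$B\eta=\tfrac12|1+z_0^{-2}|<\tfrac12.$$

At each nonzero $z_n$, use Lemma 4.1 with $q=2$, $\nu=|v(z_n)|$, $g_1=v(z_n)/\nu$ and $g_2=ig_1$. Take $\beta=2/(5\nu)$ for $n\le3$, and $\beta=0$ afterwards. For the map $P'(z_n)Q_\beta(z-z_n)$, every method of $\mathcal A_3$ moves from $z_n$ to $z_{n+1}$. The second derivative of this map has norm $|z_n|\beta$, which is $0$ or tends to $4/5$.

Lemma 4.2 gives one map $F$ with $kB\eta<1/2$ on which all these methods reach $0$. There $F'(0)=0$ and $F(0)=1/2$.

**Example 3.** Take the Euler–Schröder method of any order $p\ge3$, and fix $0<\omega<1/3$. Accept its step when it differs from $v$ by at most $\omega\|v\|$, and take Newton's step otherwise. The test is passed near a simple zero of a smooth map, so the order is still $p$. By Lemma 3.3, this method converges whenever $a\le(1-3\omega)^2/2$.

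The test uses the norm, which shows that affine invariance cannot be omitted from Theorems 4.4 and 4.5. On the real line the test is itself affine invariant. So dimension one must be excluded from Theorem 4.5(a): there, every order is compatible with every $a<1/2$.

## 5. Final remarks

Case B shows that even a small improvement on Newton's method has a cost. An affine invariant one-point method that satisfies (6) with some $\theta>0$ cannot converge under all the conditions of Kantorovich's theorem.

The cost also appears in the error. For $a<K$, we have $\sigma_n\to\delta$, $\pi_n\sim t^*-\tau_n$ and $\nu_n\sim\varepsilon_n$. So (3) gives

$$\frac{\varepsilon_{n+1}}{\varepsilon_n^2}\to\frac{1+\theta}{2\delta},$$

whereas the corresponding limit for Newton's method is $1/(2\delta)$. Multiplying the error constant for each fixed smooth equation by $1-\theta$ thus multiplies the optimal worst-case constant by $1+\theta$.

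The restriction to one-point methods is needed. Two Newton steps, counted as one, form an affine invariant method of order four with threshold $1/2$.

The extremal equations of Lemma 4.3 use the $\ell^1$ norm, and their dimension grows with the number of steps. We have not determined the optimal thresholds in a fixed dimension $d\ge2$ or in Hilbert spaces. For third-order methods in the Euclidean plane, Main Theorem 4.4(a) and Example 2 place the optimal threshold in $[K_3,1/2)$. We also leave open whether Theorem 4.5(a) holds for $m\ge3$ when $2\le d\le m$.
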